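\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,dsfont,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathds{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Price}{\mathrm{Price}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}~}

\title{The Price of Non-Negativity for $L_1$-Approximating Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent algorithms for learning from positive-only examples need polynomials that approximate an indicator function in $L_1$-norm and are also non-negative, or at least bounded below. Lee, Mehrotra, and Zampetakis obtained such polynomials at essentially no extra cost for sets of bounded Gaussian surface area. They asked when $L_1$-approximation can be upgraded in this way beyond the Gaussian setting.

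We show that non-negativity can force an \emph{exponential} increase in degree, even for log-concave distributions. Under the product Laplace distribution, there is an explicit set that a degree-$k$ polynomial approximates to any given constant error, while non-negative polynomials of degree $\exp(\Omega(k^{1/3}))$ do essentially no better than a constant. The same happens under an isotropic strongly log-concave distribution. We also determine the worst-case cost under products of any symmetric log-concave distribution $\mu$: it is the number of terms that the Carleman series of $\mu$ needs to reach $k^{\Theta(1)}$. In particular, an upgrade with polynomial loss exists if and only if the density of $\mu$ decays at least as fast as $\exp(-|x|^{1+c})$ for some $c>0$.
\end{abstract}

\section{Introduction and Main Results}

Approximation by polynomials of low degree is behind many learning algorithms \cite{LMN93,KKMS08,KOS08}, and different tasks need different kinds of approximation. For agnostic learning, closeness in $L_1$-norm is enough. Earlier algorithms for estimation under unknown truncation need closeness in $L_2$-norm \cite{KTZ19,LMZ24}. Testable learning uses \emph{sandwiching polynomials}, which bound the target pointwise from both sides \cite{GKK23,KSV26}. The smoothed positive-only learner of Lee, Mehrotra, and Zampetakis \cite{LMZ26b} uses the following notion.

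\begin{definition}[Signed and Non-Negative Approximation; cf.\ \cite{LMZ26a}]
Let $\lambda$ be a distribution on $\R^d$. The \emph{error} of a polynomial $q$ for a measurable set $H\subseteq\R^d$ under $\lambda$ is $\E_{x\sim\lambda}|q(x)-\ind_H(x)|$. We say that $q$ \emph{$\eps$-approximates} $H$ if its error is at most $\eps$. The approximation is \emph{non-negative} if $q\geq0$ on all of $\R^d$, and \emph{signed} if no such condition is imposed.
\end{definition}

For positive-only learning, a constant lower bound on $q$ is already enough. If such a bound could always be arranged at a small cost in degree, then the learner of \cite{LMZ26b} would cover the same classes as $L_1$-regression. The note \cite{LMZ26a} gives evidence in this direction. It shows that a set of Gaussian surface area $\Gamma$ has a non-negative $\eps$-approximation of degree $\widetilde O(\Gamma^2/\eps^2)$, which is the signed bound of \cite{PSW26} up to a constant. It then asks whether there are generic reductions for other distributions, and when they lose little in degree.

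We answer this question, up to polynomial changes in the signed degree, for products of every symmetric log-concave distribution. The answer depends on a one-dimensional quantity. Call a distribution $\mu$ on $\R$ \emph{admissible} if all its moments are finite and it has a density
\[
 \rho(x)=\rho(0)\,e^{-V(|x|)},
\]
where $V\colon[0,\infty)\to[0,\infty]$ is non-decreasing and $V(t)\to V(0)=0$ as $t\to0$. Every symmetric log-concave density is admissible.

\begin{definition}[Carleman Degree]
For admissible $\mu$, let $R_j=\sup\{t:V(t)\leq j\}$, and define
\[
 S_\mu(K)=\sum_{j=1}^K\frac{R_1}{R_j}
 \qquad\text{and}\qquad
 D_\mu(s)=\min\{K: S_\mu(K)>s\}\,,
\]
with $\min\emptyset=\infty$.
\end{definition}

For log-concave $\mu$, the radius $R_j$ is comparable to $(\E x^{2j})^{1/(2j)}$. So, up to constants and normalization, $S_\mu(K)$ is a partial sum of Carleman's series from the moment problem. Our main result is the following lower bound.

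\begin{theorem}[Lower Bound for Non-Negative Approximation]\label{thm:lower}
Let $\mu$ be admissible and $\eps\in(0,1/2)$. There is $c>0$ such that, for every sufficiently large $k$, there are integers $\ell$ and $N$ for which the set
\[
 H=\Big\{x\in\R^{N\times\ell}:\ \sum_{i=1}^N\prod_{j=1}^{\ell}x_{ij}\geq0\Big\}
\]
has the following properties under the product distribution $\mu^{d}$, where $d=N\ell$.
\begin{enumerate}
\item A multilinear polynomial of degree at most $k$ has error at most $\eps$.
\item Every polynomial $q$ that satisfies $q\geq-k^c$ on $\R^d$, and has degree less than $D_\mu(k^{1/3})$ in each variable, has error at least $\frac12-\eps$.
\end{enumerate}
\end{theorem}

The zero polynomial has error $1/2$, so the lower-bounded polynomials in the second part achieve almost nothing. For the Laplace density $e^{-|x|}/2$, the sum $S_\mu(K)$ is the harmonic sum and $e^{s-1}<D_\mu(s)\leq e^s$. The separation is then exponential. Our second result is a generic reduction governed by the same function $D_\mu$.

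\begin{theorem}[A Generic Upgrade]\label{thm:upper}
Let $\mu$ have a symmetric log-concave density, and let $d,k\geq1$ and $\eps\in(0,1/2)$. Suppose that a polynomial of degree at most $k$ $\eps$-approximates $H\subseteq\R^d$ under $\mu^d$. Then there is a polynomial $q$, which is a square, such that
\[
 \E_{x\sim\mu^d}|q(x)-\ind_H(x)|\leq4\eps
 \qquad\text{and}\qquad
 \deg(q)\leq D_\mu\big(O(k^6/\eps^6)\big)\,.
\]
For the Laplace distribution, one can take $\deg(q)\leq\exp(O(k/\eps))$. The implied constants are absolute.
\end{theorem}

To compare the two theorems, let $\Price_\mu(k)$ be the least $K$ with the following property: in every dimension $d$, each set with a signed $\frac1{20}$-approximation of degree at most $k$ under $\mu^d$ has a non-negative $\frac15$-approximation of degree at most $K$. These particular errors are chosen only for concreteness.

\begin{corollary}[When Is Non-Negativity Cheap?]\label{cor:price}
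For every symmetric log-concave density and all sufficiently large $k$,
\[
 D_\mu(k^{1/3})\leq\Price_\mu(k)\leq D_\mu(O(k^6))\,.
\]
Moreover, $\Price_\mu(k)=k^{O(1)}$ if and only if there is $c>0$ such that $V(t)\geq t^{1+c}$ for all large $t$.
\end{corollary}

For densities proportional to $e^{-|x|^\alpha}$ we have $R_j=j^{1/\alpha}$, and there are three regimes.
\begin{center}
\begin{tabular}{lll}
\toprule
Tail exponent & $D_\mu(s)$ for large $s$ & $\Price_\mu(k)$ for large $k$\\
\midrule
$\alpha>1$ & $\Theta_\alpha(s^{\alpha/(\alpha-1)})$ & $k^{\Theta(\alpha/(\alpha-1))}$\\
$\alpha=1$ & $\Theta(e^s)$ & between $\exp(k^{1/3}-1)$ and $\exp(O(k))$\\
$\alpha<1$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
Theorem~\ref{thm:lower} also separates $L_1$- from $L_2$-approximation. If $\|g-\ind_H\|_2\leq1/5$, then $g^2$ has error at most $1/25+2/5<1/2-1/20$. So, for $\eps\leq1/20$, such a polynomial $g$ has degree at least $D_\mu(k^{1/3})/2$.

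The table might suggest that light tails are enough for a cheap upgrade. This fails once the coordinates are allowed to be dependent.

\begin{theorem}[Strongly Log-Concave Distributions]\label{thm:slc}
For every $\eps\in(0,1/2)$ there is $c>0$ such that the following holds for all sufficiently large $k$. In some dimension, there are an isotropic distribution with density $e^{-U}$, where $U(y)-\|y\|^2/6$ is convex, and a set with the following properties. A polynomial of degree at most $2k$ has error at most $\eps$, while every polynomial $q\geq-k^c$ of degree at most $\exp(k^{1/3}-1)$ has error at least $\frac12-\eps$.
\end{theorem}

Rescaling $\mu$ changes neither degrees nor $D_\mu$, so in the proofs we assume $R_1=1$. Then $V\leq1$ on $[0,1)$ and $\rho(0)\leq e/2$. Logarithms are natural, and $h=\ind_H$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We choose $N$ so that the sum of monomials behaves like a stable variable whose index $r$ is slightly less than $2$. Such a sum is close to a Gaussian in $L_1$, and this gives the signed approximation.

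For the lower bound, we use that the sign of the sum is typically decided by a bounded number of large monomials. Each of them has a factor of size roughly $a=k^{-1/(1+r)}$ or less, and negating these tiny factors changes $h$. A signed polynomial can follow this change at the cost of growing to size $1/a$ along the corresponding coordinate lines. A non-negative one must grow to size about $1/a^2$, unless its degree is large. When $r<2$, only the first of these is compatible with a bounded $L_1$-norm. The next two lemmas make these points precise.

\begin{lemma}[Nearly Gaussian Sums]\label{lem:signed}
For every $\delta\in(0,1)$ there are an integer $m\geq1$ and $\eta\in(0,1/2]$ with the following property. Let $Z_1,\dots,Z_N$ be i.i.d.\ symmetric random variables, and write $Y_i=Z_i\ind\{|Z_i|\leq1\}$ and $W_i=Z_i-Y_i$. Suppose that
\begin{equation}\label{eq:near}
 |N\E Y_1^2-1|\leq3\eta,\qquad N\E Y_1^4\leq3\eta,\qquad N\E|W_1|\leq3\eta\,.
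\end{equation}
Then $P=\sum_iZ_i$ satisfies $\Pr[|P|\leq\delta]\leq\delta$, and there is a multilinear polynomial $F$ of degree at most $m$ with $\E|F(Z)-\ind\{P\geq0\}|\leq\delta$.
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian and let $\mathrm{He}_j$ be the monic Hermite polynomials. Fix $\psi=\sum_{j\leq m}c_j\mathrm{He}_j$ with $\E|\psi(G)-\ind\{G\geq0\}|\leq\delta/2$. Put $F=\sum_{j\leq m}c_j\,j!\,e_j$, where $e_j$ is the $j$th elementary symmetric polynomial. It suffices to prove that both conclusions eventually hold along any sequence of instances of \eqref{eq:near} with $\eta\to0$.

Let $\Sigma_j=\sum_iY_i^j$. By Lyapunov's theorem, $\Sigma_1$ converges in law to $G$. Also, $\Sigma_2\to1$ in probability, since its variance is at most $3\eta$. For $j\geq3$,
\[
 \E|\Sigma_j|\leq N\E|Y_1|^3\leq(N\E Y_1^2\cdot N\E Y_1^4)^{1/2}\to0\,.
\]
Finally, $\Pr[P\neq\Sigma_1]\leq3\eta$. Comparing the formal power series
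\[
 \sum_je_j(Y)z^j=\exp\Big(\sum_{j\geq1}\frac{(-1)^{j-1}\Sigma_jz^j}{j}\Big)
 \qquad\text{and}\qquad
 \sum_j\frac{\mathrm{He}_j(G)}{j!}z^j=e^{Gz-z^2/2},
\]
we see that $(P,F(Y))$ converges in law to $(G,\psi(G))$. The first conclusion follows because $\Pr[|G|\leq\delta]<\delta$.

By orthogonality, $\E e_j(Y)^2\leq(N\E Y_1^2)^j/j!\leq16$, and the same holds for any subfamily of the $Y_i$. Hence $F(Y)$ is uniformly integrable, and $\E|F(Y)-\ind\{P\geq0\}|$ has a limit that is at most $\delta/2$. It remains to replace $Y$ by $Z$. We have
\[
 e_j(Z)-e_j(Y)=\sum_{1\leq|I|\leq j}\Big(\prod_{i\in I}W_i\Big)\,e_{j-|I|}\big((Y_i)_{i\notin I}\big)\,.
\]
The factors in each term are independent, so $\E|e_j(Z)-e_j(Y)|\leq4(e^{3\eta}-1)\to0$.
\end{proof}

For the rest of this subsection, let $w(u)=(1+|u|)^{-4}$.

\begin{lemma}[Non-Negative Polynomials Near the Origin]\label{lem:line}
For every admissible $\mu$ there is $C_\mu$ with the following property. Let $K\geq1$, $s\geq S_\mu(K)$, and $0<a\leq1/(C_\mu s)$. Then every non-negative polynomial $Q$ on $\R$ of degree at most $K$ satisfies, for all $|u|\leq a$,
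\[
 \Big(\sqrt{Q(u)}-\sqrt{Q(-u)}\Big)^2\leq C_\mu\,a^2s^3\int_{|t|>a}Q(t)\,w(st)\,d\mu(t)\,.
\]
\end{lemma}

\begin{proof}
Assume $Q\not\equiv0$. Put $R=R_K\geq1$ and $I=\int Q(t)w(st)e^{-V(|t|)}\,dt$. We first replace the potential by one that grows slowly. Define
\[
 \widetilde V(t)=\begin{cases}V(|t|),&|t|<R,\\ K+K\log(8|t|/R)+2\log(|t|/R),&|t|\geq R.\end{cases}
\]
The $j$th Legendre polynomial is bounded in absolute value by $1$ on $[-1,1]$, and by $(2|v|)^j$ at any real $v$ outside this interval. Expanding $Q$ in Legendre polynomials on $[-R,R]$ gives, for $|t|\geq R$,
\[
 Q(t)\leq\frac{(K+1)^2}{2R}\Big(\frac{2|t|}R\Big)^K\int_{-R}^RQ\leq\frac1{2R}\Big(\frac{8|t|}R\Big)^K\int_{-R}^RQ\,.
\]
Since $V\leq K$ on $[0,R)$, it follows that
\begin{equation}\label{eq:twoI}
 \int Q(t)w(st)e^{-\widetilde V(t)}\,dt\leq I+w(sR)e^{-K}\int_{-R}^RQ\leq2I\,.
\end{equation}
We also have $\min\{V(t),K\}\leq1+\sum_{j\leq K}\ind\{t\geq R_j\}$ and $K/R\leq S_\mu(K)$. Therefore
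\begin{equation}\label{eq:logint}
 \int_1^\infty\frac{\widetilde V(t)}{t^2}\,dt\leq1+S_\mu(K)+\frac{K(1+\log8)+2}{R}\leq8s\,.
\end{equation}

Because $Q\geq0$, there is a complex polynomial $F$ with $Q=|F|^2$ on $\R$. Fix $z=x+iy$ with $|z|\leq2/s$, and consider the Poisson kernel
\[
 \Pi(t)=\frac1\pi\cdot\frac{2/s}{(t-x)^2+4/s^2}\,.
\]
For $\zeta\in\mathbb C$, put $\zeta^*=\operatorname{Re}\zeta-i|\operatorname{Im}\zeta|$. The Poisson formula gives
\[
 \int\Pi(t)\log|t-\zeta|\,dt=\log|x+2i/s-\zeta^*|\geq\log|z-\zeta|\,.
\]
Sum this over the zeros of $F$, and then apply Jensen's inequality and \eqref{eq:twoI}:
\[
 \log|F(z)|^2\leq\int\Pi\log Q\leq\log(2I)+\int\Pi(t)\Big(\log\Pi(t)+4\log(1+s|t|)+\widetilde V(t)\Big)dt\,.
\]
The first term in the last integral contributes at most $\log s$, since $\Pi\leq s$. The second contributes $O(1)$, by the substitution $v=st$. The third contributes $O(1)$ by \eqref{eq:logint}, since $\widetilde V\leq1$ on $(-1,1)$ and $\Pi(t)\leq4/(\pi st^2)$. Thus, for an absolute constant $C\geq1$,
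\[
 |F(z)|^2\leq CsI\qquad\text{whenever }|z|\leq2/s\,.
\]
Now let $a\leq1/(4Cs)$. The interval $[-a,a]$ contributes at most $2aCsI\leq I/2$ to $I$, so
\[
 I\leq\frac2{\rho(0)}\int_{|t|>a}Q(t)w(st)\,d\mu(t)\,.
\]
By Cauchy's estimate, $|F'|\leq s\sqrt{CsI}$ on $[-a,a]$. Hence $(|F(u)|-|F(-u)|)^2\leq4Ca^2s^3I$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta=\eps/2$, take $m$ and $\eta$ from Lemma~\ref{lem:signed}, and set
\[
 r=2-\eta,\qquad \ell=\lfloor k/m\rfloor,\qquad c=\eta^2/20\,.
\]
Asymptotic notation refers to $k\to\infty$ with $\mu$ and $\eps$ fixed. All estimates are uniform in $q$.

\paragraph{Step 1: Choosing $N$.}
Let $\nu$ be the distribution with $d\nu/d\mu=|x|^r/\E_\mu|x|^r$. For $x\in\R^\ell$, put
\[
 Z(x)=\frac{x_1\cdots x_\ell}{B}\,,\qquad\text{where}\qquad B=\exp\big(\ell\,\E_\nu\log|x|\big)\,.
\]
Then
\begin{equation}\label{eq:tilt}
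 d\mu^\ell=A\,|Z|^{-r}\,d\nu^\ell,\qquad\text{where}\qquad A=\exp\big(-\ell\,\mathrm{KL}(\nu\|\mu)\big)\leq1\,.
\end{equation}
Under $\nu$, the variable $\log|x|$ has finite variance. Its density is proportional to $e^{(1+r)u}\rho(e^u)$, which is bounded because $t^{1+r}\rho(t)\leq(1+r)\int_0^tv^r\rho(v)\,dv$.

We use the local limit theorem: for i.i.d.\ variables with finite variance and a bounded density, the density of the standardized sum converges uniformly to the standard Gaussian density \cite[Chapter VII]{Pet75}. Let $f_\ell$ be the density of the centered sum $\log|Z|$ under $\nu^\ell$. Then $f_\ell(0)=\Theta(k^{-1/2})$, the ratio $f_\ell(u)/f_\ell(0)$ tends to $1$ for each $u$, and this ratio is at most $1+o(1)$ uniformly in $u$. Set
\[
 N=\Big\lceil\frac{\eta}{Af_\ell(0)}\Big\rceil\,,
\]
so that $NAf_\ell(0)\to\eta$. By \eqref{eq:tilt} and dominated convergence,
\begin{equation}\label{eq:levy}
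 N\E_{\mu^\ell}\Phi(|Z|)\longrightarrow\eta\int_0^\infty\Phi(z)\,z^{-r-1}\,dz
\end{equation}
for every measurable $\Phi\geq0$ for which the integral is finite. Also by \eqref{eq:tilt}, for fixed $\tau>0$ and every event $E\subseteq\R^\ell$,
\begin{equation}\label{eq:rare}
 N\mu^\ell\big(E\cap\{|Z|>\tau\}\big)\leq NA\tau^{-r}\nu^\ell(E)=O(\sqrt k)\,\nu^\ell(E)\,.
\end{equation}
Call $(x_{i1},\dots,x_{i\ell})$ the $i$th \emph{block} of $x\in\R^{N\times\ell}$. Let $Z_i$ be the value of $Z$ on this block, and let $P=\sum_iZ_i$. Then $H=\{P\geq0\}$.

\paragraph{Step 2: The signed approximation.}
In the notation of Lemma~\ref{lem:signed}, \eqref{eq:levy} gives
\[
 N\E Y_1^2\to1,\qquad N\E Y_1^4\to\frac{\eta}{2+\eta},\qquad N\E|W_1|\to\frac\eta{1-\eta}\leq2\eta\,.
\]
So \eqref{eq:near} holds for large $k$. The polynomial $F(Z_1,\dots,Z_N)$ is multilinear in $x$, has degree at most $m\ell\leq k$, and has error at most $\delta$. This proves the first part. We also obtain $\Pr[|P|\leq\delta]\leq\delta$.

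\paragraph{Step 3: Negating a few tiny coordinates changes $h$.}
Define the constants $\tau=(\delta^3/8)^{1/\eta}$ and $M=\lceil\tau^{-2}/\delta\rceil$, and the parameters
\[
 s=k^{1/3},\qquad a=\Big(\frac{\log^2k}{k}\Big)^{1/(1+r)},\qquad\Lambda=k^{\eta/3}\log k\,.
\]
Since $3/(1+r)=1/(1-\eta/3)\geq1+\eta/3+\eta^2/9$, we have
\begin{equation}\label{eq:gain}
 a^3s^3\Lambda\leq k^{-\eta^2/9}\log^4k\,.
\end{equation}
In particular, $as\to0$. Call block $i$ \emph{large} if $|Z_i|>\tau$. Let $\cE$ be the event that there are at most $M$ large blocks and that each large block $i$ satisfies
\begin{equation}\label{eq:typical}
 \min_j|x_{ij}|\leq a\qquad\text{and}\qquad\sum_{j=1}^\ell w(sx_{ij})\leq\Lambda\,.
\end{equation}

We claim that $\Pr[\cE]\geq1-\delta-o(1)$. By \eqref{eq:levy}, the expected number of large blocks tends to $\eta\tau^{-r}/r<\tau^{-2}$. So there are more than $M$ of them with probability at most $\delta$. Next, $\nu([-a,a])=\Theta(a^{1+r})$, so the first condition in \eqref{eq:typical} fails under $\nu^\ell$ with probability $\exp(-\Theta(\log^2k))$. For the second condition, $\int|u|^rw(u)\,du<\infty$ gives
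\[
 \ell\,\E_\nu w(sx)=O(ks^{-1-r})=O(k^{\eta/3})\,.
\]
As $e^w\leq1+2w$, the second condition fails under $\nu^\ell$ with probability at most $\exp(O(k^{\eta/3})-\Lambda)$. The claim follows from \eqref{eq:rare} and a union bound over the blocks.

For $1\leq b\leq M$, let $T_b$ negate the coordinate of smallest absolute value in the $b$th large block, breaking ties by index. If there is no such block, $T_b$ does nothing. Let $T=T_1\circ\dots\circ T_M$. The chosen coordinates depend only on the absolute values $|x_{ij}|$, and given these values the signs are independent and uniform. So each $T_b$ preserves both $\mu^d$ and $\cE$.

Let $P_0=\sum_iZ_i\ind\{|Z_i|\leq\tau\}$. By \eqref{eq:levy}, $\E P_0^2\to\tau^\eta=\delta^3/8$, so $\Pr[|P_0|>\delta/2]\leq\delta$ for large $k$. On $\cE$, we have $P\circ T=2P_0-P$. If moreover $|P|>\delta$ and $|P_0|\leq\delta/2$, then $P$ and $P\circ T$ have opposite signs. Therefore
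\begin{equation}\label{eq:hflips}
 \E\big[\ind_\cE\,|h-h\circ T|\big]\geq1-3\delta-o(1)\,.
\end{equation}

\paragraph{Step 4: The same map barely changes $q$.}
Let $q$ be as in the second part of the theorem. We may assume that its error is at most $1/2$. Then $Q=q+k^c$ is non-negative and $\E Q\leq k^c+1$. Its degree in each variable is at most some $K\geq1$ with $S_\mu(K)\leq s$.

Let $\cE_{ij}$ be the event that $\cE$ holds, block $i$ is large, and $|x_{ij}|\leq a$. Write $x^{ij\to t}$ for $x$ with the coordinate $x_{ij}$ replaced by $t$, where $t\sim\mu$ is independent of $x$. Put $\Delta_b=\ind_\cE\,(\sqrt Q-\sqrt Q\circ T_b)$. Applying Lemma~\ref{lem:line} along the coordinate negated by $T_b$ gives
\begin{align*}
 \sum_{b=1}^M\E\Delta_b^2
 &\leq C_\mu a^2s^3\sum_{i,j}\E_{x,t}\Big[\ind_{\cE_{ij}}(x)\,\ind\{|t|>a\}\,w(st)\,Q(x^{ij\to t})\Big]\\
 &=C_\mu a^2s^3\,\E_x\Big[Q(x)\sum_{i,j}\ind\{|x_{ij}|>a\}\,w(sx_{ij})\,\Pr\nolimits_t\big[x^{ij\to t}\in\cE_{ij}\big]\Big]\,,
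\end{align*}
where the equality exchanges $x_{ij}$ and $t$.

We bound the inner sum for every $x$. Each probability in it is at most $\mu([-a,a])\leq3a$. Suppose that the term $(i,j)$ is non-zero. Then $x^{ij\to t}\in\cE_{ij}$ for some $t$ with $|t|\leq a<|x_{ij}|$. Changing $t$ back to $x_{ij}$ increases $|Z_i|$. So block $i$ is large in $x$, and $x$ has the same large blocks as $x^{ij\to t}$, of which there are at most $M$. Also, $\sum_{j'}w(sx_{ij'})\leq\Lambda+1$ by \eqref{eq:typical}. Thus at most $M$ values of $i$ contribute, and the inner sum is at most $3aM(\Lambda+1)$.

Since each $T_b$ preserves $\mu^d$ and $\cE$, telescoping gives
\[
 \big\|\ind_\cE(\sqrt Q-\sqrt Q\circ T)\big\|_2\leq\sum_{b=1}^M\|\Delta_b\|_2\leq M\big(3C_\mu a^3s^3(\Lambda+1)\,\E Q\big)^{1/2}.
\]
We also have $\|\sqrt Q+\sqrt Q\circ T\|_2\leq2\sqrt{\E Q}$. By the Cauchy--Schwarz inequality and \eqref{eq:gain},
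\begin{equation}\label{eq:qstays}
 \E\big[\ind_\cE\,|q-q\circ T|\big]=O\big(k^{c-\eta^2/18}\log^2k\big)=o(1)\,.
\end{equation}
Finally, $|h-h\circ T|\leq|h-q|+|q-q\circ T|+|q-h|\circ T$. Together with \eqref{eq:hflips} and \eqref{eq:qstays}, this gives $2\|q-h\|_1\geq1-3\delta-o(1)$. Since $\delta=\eps/2$, the error of $q$ is at least $1/2-\eps$ for large $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We clip the signed polynomial to $[0,1]$, approximate the clipped function in $L_2$, and square the result. The middle step uses a weighted energy. For a function $g$ on $\R$, define
\[
 \cI(g)=\int g'(x)^2\,\kappa(x)\,dx\,,\qquad\text{where}\qquad\kappa(x)=\int_{|x|}^\infty t\,\rho(t)\,dt\,.
\]
For a function $g$ on $\R^d$, let $\cI_i(g)$ be its energy in the $i$th variable, with the other variables fixed. Let $\phi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $\phi$ is $C^1$ and $0\leq\phi'\leq3/2$. In this subsection, $\mu$ is symmetric and log-concave, and all implied constants are absolute.

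\begin{lemma}[Clipped Polynomials Have Small Energy]\label{lem:energy}
Every polynomial $p$ of degree at most $k$ satisfies $\sum_{i=1}^d\E\,\cI_i(\phi\circ p)\leq\frac32k^2\|p\|_{L_1(\mu^d)}$.
\end{lemma}

\begin{proof}
A symmetric unimodal density is a mixture of uniform densities on symmetric intervals. So $\rho(x)=\E_B[\ind\{|x|<B\}/(2B)]$ almost everywhere, for some random radius $B>0$. Let $(x,y)$ be the first two coordinates of a uniform point on the sphere of radius $B$ in $\R^3$. The law of $(x,y)$ is rotation invariant. Given $B$, the coordinate $x$ is uniform on $[-B,B]$, so $x\sim\mu$. Moreover, $\E[y^2\mid x,B]=(B^2-x^2)/2$. For $\Phi\geq0$, this gives
\[
 \E[y^2\Phi(x)]=\int\Phi(x)\,\E_B\Big[\ind\{|x|<B\}\frac{B^2-x^2}{4B}\Big]dx=\int\Phi(x)\kappa(x)\,dx\,.
\]
Now let $x,y\in\R^d$ consist of $d$ independent copies of this pair. The function $u(\theta)=p(x\cos\theta+y\sin\theta)$ is a trigonometric polynomial of degree at most $k$. Given $x$, the $y_i$ are independent and symmetric. With rotation invariance, this shows that
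\[
 \sum_i\E\,\cI_i(\phi\circ p)=\E\langle y,\nabla(\phi\circ p)(x)\rangle^2=\frac1{2\pi}\E\int_0^{2\pi}\phi'(u)^2(u')^2\,d\theta\,.
\]
Bernstein's inequality in $L_1$ states that $\int_0^{2\pi}|v'|\leq k\int_0^{2\pi}|v|$ for every trigonometric polynomial $v$ of degree at most $k$ \cite[Chapter X]{Zyg59}. Integrating by parts and applying it twice, we get
\[
 \int\phi'(u)^2(u')^2\leq\frac32\int\phi'(u)(u')^2=-\frac32\int\phi(u)\,u''\leq\frac32k^2\int|u|\,.
\]
The lemma follows because $\E|u(\theta)|=\|p\|_1$ for every $\theta$.
\end{proof}

\begin{lemma}[Approximation in One Dimension]\label{lem:jackson}
Let $n\geq2$ be an integer and suppose that $S_\mu(K)\geq500n^2$. Every bounded $C^1$ function $g$ on $\R$ satisfies
\[
 \operatorname{Var}_\mu(g)=O(\cI(g))\qquad\text{and}\qquad\inf_{\deg(v)\leq K}\|g-v\|_{L_2(\mu)}^2=O(\cI(g)/n)\,.
\]
\end{lemma}

\begin{proof}
We begin with some consequences of log-concavity. Since $V$ is convex and $V(0)=0$, the sequence $R_j/j$ is non-increasing, and $V(t)\geq jt/R_j$ for $t>R_j$. In particular, $R_j\leq j$, $\rho(0)\geq1/3$, and $\E|x|\geq\rho(0)/e\geq1/9$. Also,
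\[
 \E x^{2j}\leq R_j^{2j}+e\,(2j)!\,(R_j/j)^{2j+1}\leq(4R_j)^{2j}.
\]
Because $R_1\cdots R_j\geq R_j^j\,j!/j^j\geq(R_j/e)^j$, it follows that
\begin{equation}\label{eq:moments}
 \|x^j\|_2\leq M_j\,,\qquad\text{where}\qquad M_j=11^jR_1\cdots R_j\quad\text{and}\quad M_0=1\,.
\end{equation}
Let $\bar\mu(x)=\mu([x,\infty))$. This function is log-concave, so $\rho/\bar\mu$ is non-decreasing wherever $\bar\mu>0$. For $x\geq0$,
\begin{equation}\label{eq:kappa}
 \kappa(x)\geq\max\{x,\E_{t\sim\mu}|t|\}\,\bar\mu(x)\geq\max\{x,1/9\}\,\bar\mu(x)\,.
\end{equation}
By subtracting $g(0)$, treating the two half-lines separately, and rescaling, we may assume that $g$ is bounded and locally Lipschitz, that it vanishes on $(-\infty,0]$, and that $\cI(g)\leq1$.

\paragraph{Step 1: Truncating and smoothing.}
Suppose that $v$ is bounded and locally Lipschitz, that it vanishes on $(-\infty,b]$, and that $\rho\geq\lambda\bar\mu$ on $(b,\infty)$. Integration by parts gives $\|v\|_2^2=2\int vv'\bar\mu$. By the Cauchy--Schwarz inequality,
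\begin{equation}\label{eq:hardy}
 \|v\|_2^2\leq\frac4\lambda\int_b^\infty(v')^2\,\bar\mu\,dx\,.
\end{equation}
Taking $v=g$, $b=0$, and $\lambda=2/3$, and using \eqref{eq:kappa}, proves the variance bound.

Now choose $b$ with $\bar\mu(b)=e^{-n}/2$, so that $\int_0^b\rho/\bar\mu=n$. Then $b\leq3n/2$, and \eqref{eq:hardy} applies with $\lambda=n/b$. For $g_1(x)=g(\min\{x,b\})$, we obtain from \eqref{eq:kappa} that
\[
 \|g-g_1\|_2^2\leq\frac4n\qquad\text{and}\qquad\int|g_1'|\,dx\leq\Big(\int_0^b\frac{dx}{\kappa(x)}\Big)^{1/2}\leq(27ne^n)^{1/2}\leq6e^n.
\]
Let $\beta$ be the density of the sum of $n$ independent uniform variables on $[0,n^{-2}]$, and let $g_2=g_1*\beta$. Since $|g_1(x)-g_2(x)|\leq\int_{x-1/n}^x|g_1'|$,
\[
 \|g_1-g_2\|_2^2\leq\frac1n\int(g_1')^2\,\bar\mu\,dx\leq\frac9n\,.
\]
Fix $f$ with $\|f\|_2=1$ that is orthogonal to all polynomials of degree at most $K$. By duality, it remains to show that $|\langle f,g_2\rangle|=O(e^{-n})$.

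\paragraph{Step 2: The low frequencies of $f\,d\mu$ are small.}
This step is Bang's argument for quasi-analytic functions \cite{Ban53}. Let $G(\xi)=\int e^{\mathrm{i}\xi x}f(x)\,d\mu(x)$. By \eqref{eq:moments}, $|G^{(i)}|\leq M_i$ everywhere. By orthogonality, $G^{(i)}(0)=0$ for $i\leq K$.

Say that $\xi$ has \emph{level} $j$ if $|G^{(i)}(\xi)|\leq e^{i-j}M_i$ for all $i\geq0$. This bound is automatic for $i\geq j$, and the origin has level $K$. Suppose that $\xi$ has level $j\geq1$ and that $|\theta|\leq1/(30R_j)$. For $i<j$, Taylor's theorem with remainder of order $j-i$ gives
\[
 |G^{(i)}(\xi+\theta)|\leq\sum_{l=0}^{j-i}e^{i+l-j}M_{i+l}\frac{|\theta|^l}{l!}\leq e^{i-j}M_i\exp(11eR_j|\theta|)\leq e^{i-j+1}M_i\,.
\]
So $\xi+\theta$ has level $j-1$. We have $\frac1{30}\sum_{j=3n+1}^K1/R_j\geq(500n^2-3n)/30\geq15n^2$. Iterating, every $\xi$ with $|\xi|\leq15n^2$ has level $3n$. On this interval $|G'|\leq30e^{-3n}$, and hence $|G(\xi)|\leq30e^{-3n}|\xi|$.

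\paragraph{Step 3: Combining the bounds.}
The Fourier transforms of $g_1'$ and $\beta$ satisfy $|\widehat{g_1'}|\leq6e^n$ and $|\widehat\beta(\xi)|\leq\min\{1,(2n^2/|\xi|)^n\}$. By Fourier inversion,
\[
 g_2(x)-g_2(0)=\frac1{2\pi}\int\widehat{g_1'}(\xi)\,\widehat\beta(\xi)\,\frac{e^{\mathrm{i}\xi x}-1}{\mathrm{i}\xi}\,d\xi\,.
\]
Integrate against $f\,d\mu$ and split the integral at $|\xi|=15n^2$. Since $|G|\leq1$ and $2/15\leq e^{-2}$,
\[
 |\langle f,g_2\rangle|\leq e^n\int|\widehat\beta(\xi)|\frac{|G(\xi)|}{|\xi|}\,d\xi\leq e^n\Big(900n^2e^{-3n}+\frac2n\Big(\frac2{15}\Big)^n\Big)=O(e^{-n})\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $p$ be the given polynomial and put $g=\phi\circ p$. The function $\phi^2$ is $3$-Lipschitz and fixes $0$ and $1$, so $\|g^2-h\|_1\leq3\eps$. Since $\|p\|_1\leq2$, Lemma~\ref{lem:energy} gives $\sum_i\E\,\cI_i(g)\leq3k^2$.

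Let $n=\lceil Ck^2/\eps^2\rceil$ for a large absolute constant $C$, and let $K=D_\mu(500n^2)$. This is finite because $R_j\leq j$. The orthonormal polynomials of $\mu$ form a basis of $L_2(\mu)$, since $\mu$ has an exponential moment. Let $g_\alpha$, for $\alpha\in\mathbb Z_{\geq0}^d$, be the coefficients of $g$ in the corresponding product basis. Applying Lemma~\ref{lem:jackson} in each variable and summing, we get
\[
 \sum_\alpha|\operatorname{supp}(\alpha)|\,g_\alpha^2=O(k^2)\qquad\text{and}\qquad\sum_{i=1}^d\ \sum_{\alpha:\,\alpha_i>K}g_\alpha^2=O(k^2/n)\,.
\]
Let $\widetilde g$ keep the terms with $|\operatorname{supp}(\alpha)|\leq n$ and $\max_i\alpha_i\leq K$. Then $\|g-\widetilde g\|_2^2=O(k^2/n)\leq\eps^2/4$ and $\|\widetilde g\|_2\leq1$. The polynomial $q=\widetilde g^{\,2}$ therefore satisfies
\[
 \|q-h\|_1\leq\|\widetilde g-g\|_2\,\|\widetilde g+g\|_2+\|g^2-h\|_1\leq4\eps\,.
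\]
Its degree is at most $2nK$. The terms of $S_\mu$ are non-increasing and at most $1$, so
\[
 S_\mu(2nK)\leq2nS_\mu(K)\leq2n(500n^2+1)\leq1002n^3.
\]
Hence $\deg(q)<D_\mu(1002n^3)$, as required.

For the Laplace distribution, Bizeul and Klartag \cite[Theorem 1]{BK25} prove that the coefficients $g_j$ of an absolutely continuous function $g$ on $\R$ satisfy
\[
 \sum_{j\geq1}\log^2(e+j)\,g_j^2\leq O(1)\int\log^2(e+|x|)\,g'(x)^2\,d\mu(x)\,.
\]
Here $\kappa(x)=(1+|x|)\rho(x)$, so the right side is $O(\cI(g))$. The conclusion of Lemma~\ref{lem:jackson} thus holds with $K=\lceil e^{\sqrt n}\rceil$, and the same argument gives $\deg(q)\leq2nK=\exp(O(k/\eps))$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:price} and Theorem~\ref{thm:slc}}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
The two bounds are Theorems~\ref{thm:lower} and~\ref{thm:upper} with $\eps=1/20$. They show that $\Price_\mu$ grows at most polynomially if and only if $D_\mu$ does. Equivalently, $S_\mu(K)\geq K^{c_1}$ for some $c_1>0$ and all large $K$. Since $R_j$ is non-decreasing and $R_j/j$ is non-increasing,
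\[
 \frac K{R_K}\leq S_\mu(K)\leq(1+\log K)\,\frac K{R_K}\,.
\]
So the condition is equivalent to $R_K\leq K^{1-c_2}$ for some $c_2\in(0,1)$ and all large $K$. By the definition of $R_K$, this holds if and only if $V(t)\geq t^{1+c}$ for some $c>0$ and all large $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slc}]
We simulate each Laplace coordinate by the squared norm of a high-dimensional vector. Apply Theorem~\ref{thm:lower} to the Laplace distribution $\mu$, with $\eps/2$ in place of $\eps$. This gives $c$, a set $H\subseteq\R^d$, and a signed approximation $p$ of degree at most $k$. Keep these fixed, and let $m\to\infty$.

For $y\in\R^m$, put $v(y)=(\|y\|^2-m)/4$. Let $\lambda_m$ have density proportional to
\[
 \exp\big(-\|y\|^2/2-|v(y)|\big)\,.
\]
Its potential is the maximum of two quadratics with Hessians $I/2$ and $3I/2$, so it is $\frac12$-strongly convex. The law of $v(y)$ has density proportional to $e^{-|v|}\omega_m(v)$, where $\omega_m(v)$ is the $\chi^2_m$ density at $m+4v$ divided by its maximum value. We have $\omega_m\leq1$, and $\omega_m\to1$ locally uniformly. So the density of $v(y)$ with respect to $\mu$ is at most $1+o(1)$ everywhere and tends to $1$ locally uniformly.

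By rotation invariance, $\lambda_m$ is centered and has covariance $(1+4\E v/m)I=(1+o(1))I$. After a rescaling, which does not affect degrees, $\lambda_m^d$ is therefore isotropic with a $\frac13$-strongly convex potential for large $m$. Define
\[
 H_m=\big\{(y_1,\dots,y_d)\in(\R^m)^d:\ (v(y_1),\dots,v(y_d))\in H\big\}\,.
\]
The polynomial $p(v(y_1),\dots,v(y_d))$ has degree at most $2k$. Its error for $H_m$ under $\lambda_m^d$ is at most $(1+o(1))\eps/2$.

Suppose that, for infinitely many $m$, some $q_m\geq-k^c$ of degree at most $K=\lfloor\exp(k^{1/3}-1)\rfloor$ has error less than $1/2-\eps$ for $H_m$. Average $q_m$ over independent orthogonal transformations of $y_1,\dots,y_d$. This does not increase the error. It produces a polynomial $\bar q_m$ in $v(y_1),\dots,v(y_d)$ of degree at most $K$, with $\bar q_m\geq-k^c$ on $[-m/4,\infty)^d$.

The polynomials $\bar q_m$ are bounded in $L_1([-1,1]^d)$ and lie in a fixed finite-dimensional space. So a subsequence converges to a polynomial $\bar q$ with $\bar q\geq-k^c$ on $\R^d$. By Fatou's lemma, the error of $\bar q$ for $H$ under $\mu^d$ is at most $1/2-\eps$. Since $K<D_\mu(k^{1/3})$, this contradicts the lower bound $1/2-\eps/2$ from Theorem~\ref{thm:lower}. Hence every sufficiently large $m$ works.
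\end{proof}

\section{Discussion and Related Work}

Theorems~\ref{thm:lower} and~\ref{thm:slc} show that the range condition in \cite{LMZ26b} is a substantial assumption, even for log-concave data. We are not aware of an earlier superpolynomial separation between signed and non-negative $L_1$-approximation under a log-concave distribution. Strongly log-concave distributions are known to approximate Lipschitz functions at the Gaussian rate \cite{GR26}, so Theorem~\ref{thm:slc} also shows that such a rate does not imply a polynomial upgrade. Our lower bounds concern degree. They do not rule out efficient learners that use non-polynomial features.

The closest earlier work is \cite{LMZ26a}, from which we take the final step of Theorem~\ref{thm:upper}: squaring an $L_2$-approximation of a bounded function. In the Gaussian case, their theorem already gives a generic upgrade. One thresholds the signed polynomial and applies Kane's surface area bound for polynomial threshold functions \cite{Kan11}, which yields degree $\widetilde O(k^2/\eps^2)$. Rotating a pair of random vectors, as in Lemma~\ref{lem:energy}, is a standard Gaussian technique. It appears in \cite{Kan11}, and in the lower bound on $L_1$-degree by noise sensitivity in \cite{DKPZ21}. Kosov \cite{Kos26} uses mixtures of uniform distributions to prove dimension-free Markov--Bernstein inequalities for unimodal product measures in $L_p$, for even $p$. Our tensorization step follows \cite{BK25}.

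The one-dimensional estimates draw on weighted polynomial approximation. The three regimes of $S_\mu$ for the weights $e^{-|x|^\alpha}$ are those of the classical Markov--Bernstein inequalities of Freud, Levin and Lubinsky, and Nevai and Totik; see the survey \cite{Lub07}. Lemma~\ref{lem:line} is a localized inequality of this kind for $\sqrt Q$. Koehler and Wu \cite{KW25} earlier used quantitative forms of Carleman's condition to obtain approximation bounds in learning theory.

Stable limits for sums of exponentially many products are known from the random energy model and its variants \cite{BKL02,BBM05,CM05}, and \eqref{eq:levy} is a standard computation from that literature. The convergence of elementary symmetric polynomials to Hermite polynomials is classical. Heilman and Ivanisvili \cite{HI26} use it in their counterexample to heat smoothing in $L_p$ for $p<2$. Chen, Chewi, Lu, and Zhang \cite{CCLZ26} use product polynomials to disprove a conjectured Gaussian Bernstein--Markov inequality at $p=1$. These two works concern norm inequalities for signed polynomials. The new step in Theorem~\ref{thm:lower} is to combine the tiny factors of the large monomials with the quadratic growth that non-negativity forces.

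Several questions remain. We do not determine the power of $k$ in Corollary~\ref{cor:price}. For the Laplace distribution it lies between $1/3$ and $1$, and for the Gaussian our lower bound is not superlinear. We also do not know whether any dimension-free upgrade holds for all log-concave distributions. By Theorem~\ref{thm:slc}, such an upgrade would have to lose at least $\exp(\Omega(k^{1/3}))$, even in the strongly log-concave case.

\end{document}
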